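# Limits of Inferring Subgraphs on Dense Differential Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under sparsity conditions, a hub in the difference of two Gaussian graphical models on $d$ nodes can be detected from order $\log d$ observations, and so can other subgraphs. We ask what remains when the type I error must be controlled for every pair of networks with bounded spectra, while power is required only when a bounded number of entries change. The answer depends on the fixed subgraph $F$ being tested. If $F$ contains an odd cycle, then for every $\epsilon>0$ no test succeeds with $d^{1-\epsilon}$ observations, even at a constant edge strength depending on $\epsilon$. If $F$ is bipartite with degeneracy $r$, the sample size needed at small constant strength is $d^{1-\Theta(1/r)}$. For forests other than unions of stars, the detection boundary is $d^{1/4}/\sqrt n$ up to a factor $\sqrt{\log d}$ when $\sqrt d\log d\ll n\le d^{1-\epsilon}$. When all eigenvalues are sufficiently close to one, order $\log d$ observations suffice at small constant strength if and only if $F$ is a disjoint union of stars.

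*Key words and phrases:* Combinatorial inference; differential network; minimax lower bound; Turán number.

## 1. Introduction

A Gaussian graphical model records conditional dependence through the nonzero entries of a precision matrix. When the same variables are measured under two conditions, the object of interest is often the difference $\Delta=\Theta_Y-\Theta_X$ of the two precision matrices. One reason for studying $\Delta$ directly is that it may be simple even when both networks are dense.

Earlier work falls into three groups. The first estimates $\Delta$ directly (Zhao et al., 2014), with minimax rates given by Zhao et al. (2024). The second tests entries of $\Delta$ (Xia et al., 2015; Kim et al., 2021; Hellstern et al., 2026) or bounds the sample size needed to detect a change (Gangrade et al., 2017). The third tests combinatorial properties of a graph. For one sparse network, Neykov et al. (2019) and Lu et al. (2017) found the same critical edge strength $\sqrt{\log d/n}$ for many properties. Zhou, Tan and Lu obtained this rate for hubs of a differential network, and noted that their method also handles structures such as chains. They control the type I error when $\Delta$ is sparse and both precision matrices have bounded $\ell_1$ operator norm.

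We determine how far such guarantees extend once these conditions are removed. Fix a graph $F$, and let $G(\Delta)$ be the graph of nonzero off-diagonal entries of $\Delta$. We consider
$$H_0: G(\Delta)\text{ contains no copy of }F\qquad\text{versus}\qquad H_1: G(\Delta)\text{ contains a copy of }F. \tag{1.1}$$
Copies need not be induced. A star with $k+1$ edges gives the test of maximum degree at most $k$. Under $H_0$ we assume only that all eigenvalues lie in $[1/\kappa,\kappa]$. Under $H_1$ we also assume that $\Delta$ has a bounded number of nonzero entries and that the edges of the copy have strength at least $\mu$.

Table 1 summarizes the results. In particular, hubs are the only connected structures that can keep a logarithmic sample size, and a sample size polynomially smaller than $d$ suffices at every constant strength exactly when $F$ is bipartite.

*Table 1: Order of the required sample size at a small constant $\mu$. Here $\kappa_0>1$ is the constant in Theorem 4.3.*

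| Graph $F$ | Sample size | Spectrum |
|---|---|---|
| Union of stars, such as a hub | $\log d$ | $\kappa\le\kappa_0$ |
| Any other forest, such as a three-edge chain | between $\sqrt d$ and $\sqrt d\log d$ | any $\kappa>1$ |
| Even cycle | between $\sqrt d$ and $\sqrt d\log d$ | $\kappa\le\kappa_0$ |
| Bipartite with degeneracy $r$ | between $d^{1-5/r}$ and $d^{1-1/(10r)}\log d$ | any $\kappa>1$ |
| Not bipartite, such as a triangle | above $d^{1-\epsilon}$ if $\mu\le\mu_0(\epsilon)$ | any $\kappa>1$ |

The rate $d^{1/4}/\sqrt n$ is familiar from honest inference in sparse regression (Nickl and van de Geer, 2013). Exponents that approach one as the accuracy improves appear in the upper bounds of Kong and Valiant (2018) for a residual variance. Cao et al. (2022) showed that graph density governs structure detection in ferromagnets, where denser patterns are easier to detect. Here denser patterns are harder, because excluding them restricts the null less. We are not aware of an earlier classification of this kind for differential networks.

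Section 2 gives the model, Section 3 proposes a test, and Section 4 states the results. Proofs are in the Supplementary Material.

**Notation:** Let $[d]=\{1,\dots,d\}$. We write $\|A\|_2$, $\|A\|_{\rm Fr}$ and $\|A\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms, and $\|A\|_{\rm col}=\max_u\|Ae_u\|_2$. The graph $F$ has $f$ nodes and adjacency matrix $A_F$, padded with zeros when needed. Its degeneracy $r$ is the largest minimum degree of a subgraph. The Turán number ${\rm ex}(m,F)$ is the largest number of edges in an $F$-free graph on $m$ nodes. A star forest is a disjoint union of stars. Constants $c,C$ do not depend on $n$, $d$ or $\mu$.

## 2. A Brief Review on Gaussian Differential Networks

We observe independent vectors $X_1,\dots,X_n\sim N_d(0,\Sigma_X)$ and $Y_1,\dots,Y_n\sim N_d(0,\Sigma_Y)$, with precision matrices $\Theta_X$ and $\Theta_Y$. Zhao et al. (2014) based their estimator on the identity $\Sigma_X\Delta\Sigma_Y=\Sigma_X-\Sigma_Y$. A candidate $D$ for $\Delta$ thus has residual
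$$R(D)=\Sigma_X-\Sigma_Y-\Sigma_XD\Sigma_Y=\Sigma_X(\Delta-D)\Sigma_Y. \tag{2.1}$$
The residual can be estimated without bias for any pair of networks. If both precision matrices have bounded $\ell_1$ operator norm, then $\|\Delta-D\|_{\max}\le C\|R(D)\|_{\max}$, and the shape of $F$ plays no role. For dense networks this inequality fails. The question is whether $H_0$ supplies enough structure to replace it.

## 3. Statistical Inference

Our test rejects when some sparse candidate containing $F$ has a small residual. Let $G_\mu(D)$ be the graph with edges $\{j,k\}$, $j\ne k$, such that $|D_{jk}|\ge\mu$. Let $\mathcal D$ consist of the symmetric matrices $D$ with at most $s$ nonzero entries, all in $n^{-1/2}\mathbb Z\cap[-\kappa,\kappa]$, for which $G_{\mu/2}(D)$ contains $F$. Let $\mathfrak A$ be the family of subsets of $[d]^2$ formed by the single entries, the columns, and $[d]^2$ itself.

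**Algorithm 1** (Test of (1.1)).

*Input:* the data, $F$, $s$, $\kappa$, $\mu$, and constants $C_1,C_2$.

*Step 1:* Form $2g$ disjoint batches of $b=\lfloor n/(2g)\rfloor$ observations from each sample, where $g=\lceil C_1\log d\rceil$.

*Step 2:* For each $D\in\mathcal D$, compute $\widehat R^{\,l}(D)=\widehat\Sigma_X-\widehat\Sigma_Y-\widehat\Sigma_XD\widehat\Sigma_Y$ from the sample second moments of batch $l$.

*Step 3:* For each $\mathcal A\in\mathfrak A$, let $T_{\mathcal A}(D)$ be the median over $l\in[g]$ of $\sum_{(j,k)\in\mathcal A}\widehat R^{\,2l-1}_{jk}(D)\widehat R^{\,2l}_{jk}(D)$.

*Output:* Reject if some $D\in\mathcal D$ has $T_{\mathcal A}(D)\le C_2|\mathcal A|^{1/2}(\log d)/n$ for all $\mathcal A\in\mathfrak A$.

Step 3 combines unbiased estimation of a squared norm, as in Li and Chen (2012), with the usual median device. The running time is polynomial for fixed $s$, although the purpose of the test is theoretical.

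## 4. Theoretical Results

**Assumption 1.** The graph $F$ is fixed, nonempty, and has no isolated nodes. The numbers $\kappa>1$ and $s\ge2|E(F)|$ are fixed, and $0<\mu\le1$. All eigenvalues of $\Sigma_X$ and $\Sigma_Y$ lie in $[1/\kappa,\kappa]$.

Assumption 1 is in force throughout. Let $\mathcal H_0$ be the set of pairs for which $G(\Delta)$ is $F$-free. Let $\mathcal H_1(\mu)$ be the set of pairs for which $\Delta$ has at most $s$ nonzero entries and $G_\mu(\Delta)$ contains $F$. The minimax risk is
$$\mathfrak R(n,d,\mu)=\inf_\psi\Big\{\sup_{\mathcal H_0}\mathbb P(\psi=1)+\sup_{\mathcal H_1(\mu)}\mathbb P(\psi=0)\Big\}.$$

### 4.1 Lower Bounds for Arbitrary Tests

**Theorem 4.1.** For every $\epsilon\in(0,1)$ there is $\mu_0=\mu_0(F,\kappa,\epsilon)>0$ with the following property. Suppose that $d\to\infty$, $1\le n\le d^{1-\epsilon}$ and $\mu\le\mu_0$. Then $\mathfrak R(n,d,\mu)\to1$ in each of these cases:

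(a) $F$ is not bipartite;

(b) $F$ has degeneracy $r\ge6$ and $n\le d^{1-4/(r-1)-\epsilon}$;

(c) $F$ is not a star forest and $n\mu^2=o(\sqrt d)$.

In the proof, the alternative has $\Delta=\mu A_F$ exactly. The two networks share chains of hidden dense directions attached to the nodes of $F$. A change at the far ends of the chains cancels every edge of $F$, but is almost invisible in the data. In part (a), this change replaces each edge by a bundle of paths of length three, which destroys the shortest odd cycles.

Weaker bounds hold even if power is required only at the simplest alternatives.

**Proposition 4.2.** Replace $\mathcal H_1(\mu)$ by the pairs $\Theta_X=I$, $\Theta_Y=I+\mu A$, where $A$ is the adjacency matrix of a copy of $F$. There is $c=c(F,\kappa)>0$ such that the risk tends to one when $d\to\infty$, $\mu\le c$, and either (a) $n\mu^2\le c\log d$, or (b) $F$ is not a star forest and $n\mu=o(\sqrt d)$.

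Part (a) is the standard bound of Neykov et al. (2019). Part (b) adapts the hidden-vector constructions of Ren et al. (2015) and Cai and Guo (2017).

### 4.2 Validity of the Test in Algorithm 1

**Theorem 4.3.** There are constants $C_1,C_2,C$ depending on $(F,\kappa,s)$, and $\kappa_0=\kappa_0(F,s)>1$, such that both error probabilities of Algorithm 1 are at most $1/d$ whenever
$$C\mu^{-2}d^{\,\nu}\log d\le n\le d.$$
Here one may take:

(a) $\nu=0$ if $F$ is a star forest and $\kappa\le\kappa_0$;

(b) $\nu=1/2$ if $F$ is a forest;

(c) $\nu=1/2$ if $F$ is bipartite, deleting some node leaves a forest, and $\kappa\le\kappa_0$;

(d) $\nu=1-a/(2+2a)$ if ${\rm ex}(m,F)=O(m^{2-a})$ for some $a\in(0,1]$. In this case $C$ also depends on $a$.

For forests other than star forests, Theorems 4.1(c) and 4.3(b) place the critical strength between the orders $d^{1/4}/\sqrt n$ and $d^{1/4}\sqrt{\log d/n}$ when $\sqrt d\log d\ll n\le d^{1-\epsilon}$.

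To compare all graphs, let $n^*(d,\mu)$ be the least $n$ with $\mathfrak R(n,d,\mu)\le1/2$, and define
$$\beta(F)=\lim_{\mu\downarrow0}\ \limsup_{d\to\infty}\frac{\log n^*(d,\mu)}{\log d}.$$

**Corollary 4.4.** If $F$ is not bipartite, then $\beta(F)=1$. If $F$ is bipartite with degeneracy $r$, then
$$\frac1{10r}\le1-\beta(F)\le\frac5r .$$
Every forest that is not a star forest has $\beta(F)=1/2$. If $\kappa\le\kappa_0$, then $\beta(F)=0$ exactly for star forests, and $\beta(F)=1/2$ for even cycles and for $K_{2,t}$ with $t\ge2$.

## 5. Discussion

Without sparsity or $\ell_1$ conditions, an inferential method that treats all subgraphs alike cannot keep the rate $\sqrt{\log d/n}$. The number of edges that an $F$-free difference can have determines, up to a constant factor in the exponent, how far below $d$ the sample size can be.

Three questions are not settled here. For hubs with $\kappa>\kappa_0$, we only place the sample size between $\log d$ and $\sqrt d\log d$. For general bipartite graphs we determine the order of $1-\beta(F)$, but not its value. Finally, the power guarantee is for fixed $s$, although the lower bounds apply to every larger class of alternatives.

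## Supplementary Material

### S1. A Lemma on Hidden Chains

Let $\mathcal I$ be a fixed finite set in which each element has a *level* in $[L]$. For $Z\in\mathbb R^{N\times\mathcal I}$ and vectors $a_\alpha\in\mathbb R^m$, write $Z\odot a$ for the array of matrices $(Z_{\bullet\alpha}a_\alpha^T)_{\alpha\in\mathcal I}$.

**Lemma S1.** Fix $\epsilon\in(0,1)$, $K>0$ and $L\ge2+1/\epsilon$. Let $m\to\infty$ and $N\le m^{1-\epsilon/2}$. Let $Z$ have independent Gaussian rows with covariances $C_i\preceq KI$, and let $\mathbb EZ=M+M'$. Assume that:

1. $(C_i)_{\alpha\alpha'}=0$ whenever the levels of $\alpha$ and $\alpha'$ differ by more than one;
2. $M$ is supported on the columns of level $1$, and $\|M\|_{\rm Fr}^2\le m^{1-\epsilon/2}$;
3. $M'$ is supported on the columns of level $L$, and $\|M'\|_{\rm Fr}^2=o(\sqrt m)$.

Let the $a_\alpha$ be uniform unit vectors and let $\Xi$ have standard normal entries, with $Z$, $\Xi$ and the $a_\alpha$ independent. Then the law of $W=Z\odot a+\Xi$ is within $o(1)$ in total variation of a law that depends only on $M$ and on the entries of the $C_i$ with both levels below $L$.

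The proof reveals information about $a$ and $Z$ in turn, in the spirit of the conditioning argument of Bolthausen (2014).

*Proof.* We may take $a_\alpha\sim N(0,I/m)$. Indeed, given $(Z,a)$, the laws of $W$ with and without normalizing the $a_\alpha$ have Kullback–Leibler divergence $\frac12\sum_\alpha\|Z_{\bullet\alpha}\|_2^2(\|a_\alpha\|_2-1)^2$. Its mean is at most $\mathbb E\|Z\|_{\rm Fr}^2/m=o(1)$.

*Step 1: alternating conditioning.* Put $J=L-2$ and $\tau=1/(2J+1)$. Write $\Xi=\sum_{j=1}^J(\Xi^j+\widetilde\Xi^j)+\Xi^*$, with independent Gaussian pieces whose entries have variance $\tau$. Start from $M^1=M$, $Z^1=Z-M-M'$ and $a^1=a$. Round $j\in[J]$ has two parts.

- Reveal $O^j=M^j\odot a^j+\Xi^j$. Let $b^j$ be the conditional mean of $a^j$ given everything revealed so far, and set $a^{j+1}=a^j-b^j$.
- Reveal $\widetilde O^j=Z^j\odot b^j+\widetilde\Xi^j$. Let $M^{j+1}$ be the conditional mean of $Z^j$, and set $Z^{j+1}=Z^j-M^{j+1}$.

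By bilinearity,
$$(M^j+Z^j)\odot a^j+\Xi^j+\widetilde\Xi^j=O^j+\widetilde O^j+(M^{j+1}+Z^{j+1})\odot a^{j+1}.\tag{S.1}$$
Each block of $O^j$ observes one vector $a_\alpha^j$, and each row of $\widetilde O^j$ observes one row of $Z^j$. These observations are linear, have coefficients determined by the past, and carry fresh noise. Hence, given the past, the vectors $a^j_\alpha$ and the rows of $Z^j$ are mutually independent centered Gaussians. Their covariances are at most $I/m$ and $C_i^j\preceq C_i$, respectively.

If $z\sim N(0,C)$ is observed as $o=Bz+N(0,\tau I)$, its conditional mean is
$$CB^T(BCB^T+\tau I)^{-1}o. \tag{S.2}$$
This vector has expected squared norm at most $\|C\|_2^2\|B\|_{\rm Fr}^2/\tau$, and its covariance is subtracted from $C$. Applying this to both parts of a round gives
$$\mathbb E\sum_\alpha\|b^j_\alpha\|_2^2\le\frac{\mathbb E\|M^j\|_{\rm Fr}^2}{\tau m},\qquad \mathbb E\|M^{j+1}\|_{\rm Fr}^2\le\frac{K^2N}{\tau^2m}\,\mathbb E\|M^j\|_{\rm Fr}^2 .$$
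Therefore $\mathbb E\|M^{J+1}\|_{\rm Fr}^2\le Cm^{1-(L-1)\epsilon/2}=o(\sqrt m)$.

We claim that $M^j$ is supported on levels at most $j$, and that $C_i^j-C_i$ is supported on pairs of such levels. This holds for $j=1$. If it holds for $j$, then $b^j$ vanishes above level $j$. By condition 1, the matrix $C_i^jB^T$ in (S.2) then has zero rows above level $j+1$, which proves the claim for $j+1$.

It follows that the joint law of the revealed arrays depends only on $M$ and the entries of the $C_i$ with both levels at most $J+1=L-1$. Also $a^{J+1}_\alpha=a_\alpha$ at level $L$. Summing (S.1) and writing $\bar M=M'+M^{J+1}$, we obtain
$$W=\sum_{j=1}^J(O^j+\widetilde O^j)+S\odot a^{J+1}+\Xi^*,\qquad S=\bar M+Z^{J+1}.$$
It remains to show that the middle term can be deleted.

*Step 2: the remainder is undetectable.* Choose $\eta\to0$ so slowly that $\|\bar M\|_{\rm Fr}^2\le\eta\sqrt m$ with probability tending to one and $N+\sqrt m=o(\eta m)$. Condition on revealed arrays satisfying this bound. By Markov's inequality, $\mathcal E=\{\|S\|_{\rm Fr}^2\le\eta m\}$ has conditional probability $1-o(1)$, uniformly.

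Let $\Lambda$ be the likelihood ratio of $S\odot a^{J+1}+\Xi^*$ against $\Xi^*$, with the mixture restricted to $\mathcal E$. Its mean under $\Xi^*$ is $1-o(1)$. For independent centered Gaussian vectors $x,x'\in\mathbb R^m$ with covariance at most $I/m$,
$$\mathbb Ee^{t\langle x,x'\rangle}\le(1-t^2/m^2)^{-m/2}\le e^{t^2/m}\qquad(|t|\le m/2).$$
Let $S'=\bar M+Z'$ be an independent copy of $S$, with corresponding event $\mathcal E'$. For large $m$, the second moment of $\Lambda$ is therefore at most
$$\mathbb E\Big[1_{\mathcal E}1_{\mathcal E'}\exp\Big\{\sum_\alpha\frac{\langle S_{\bullet\alpha},S'_{\bullet\alpha}\rangle^2}{\tau^2m}\Big\}\Big].$$
Each inner product equals
$$\|\bar M_{\bullet\alpha}\|_2^2+\langle Z^{J+1}_{\bullet\alpha},\bar M_{\bullet\alpha}\rangle+\langle S_{\bullet\alpha},Z'_{\bullet\alpha}\rangle .$$
The first term is at most $\eta\sqrt m$. The second is centered Gaussian with variance at most $K\eta\sqrt m$. Given $S$ in $\mathcal E$, the third is centered Gaussian with variance at most $K\eta m$. Hölder's inequality over these $3|\mathcal I|$ terms bounds the second moment by $1+O(\eta)$. Thus $\Lambda\to1$ in $L^1$, which proves the lemma. $\square$

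### S2. Proof of Theorem 4.1

It suffices to find priors that give mass $1-o(1)$ to $\mathcal H_0$ and $\mathcal H_1(\mu)$, and whose mixture laws are $o(1)$ apart in total variation.

**A reduced model.** Label the nodes of $F$ by $[f]$ and call them *visible*. Let $L=\lceil2+1/\epsilon\rceil$. For each ordered pair $(u,v)$ of adjacent nodes, create a *chain* of indices $(u,v,l)$, $l\in[L]$, where $l$ is the level. These indices form $\mathcal I$.

Give each $\alpha\in\mathcal I$ its own block of $m=\lfloor(d-f)/|\mathcal I|\rfloor$ *hidden* nodes, and an independent uniform unit vector $a_\alpha$ supported on that block. Let $T$ have the orthonormal columns $e_u$, $u\in[f]$, and $a_\alpha$, $\alpha\in\mathcal I$. For a matrix $\Omega$ indexed by $[f]\cup\mathcal I$, with spectrum in $(1/\kappa,1)$, put
$$\Theta(\Omega)=T\Omega T^T+I-TT^T .$$
A Gaussian vector with this precision matrix can be written as $T\zeta+(0,\xi)$. Here $\xi\sim N(0,I_{d-f})$ is independent of $\zeta\sim N(0,\Omega^{-1}-{\rm diag}(0,I_{\mathcal I}))$.

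We use the same $T$ for both populations and stack the $N=2n$ observations. Given the visible coordinates, the hidden coordinates have the form $Z\odot a+\Xi$. The mean of a row of $Z$ is the conditional mean of the $\mathcal I$-coordinates under $N(0,\Omega^{-1})$. Its covariance is their conditional covariance minus $I$. Unused nodes are independent noise.

**The alternative.** Let $P$ be the adjacency matrix of the path on $[L]$, and put $c_0=\kappa^{-1/2}$. Write $x_{uv}\in\mathbb R^L$ for the coordinates on chain $(u,v)$. Define $\Omega_X$ by
$$x^T\Omega_Xx=c_0\sum_{u\in[f]}x_u^2+c_0\sum_{(u,v)}(x_{uv}-\rho x_ue_1)^T(I+\rho P)^{-1}(x_{uv}-\rho x_ue_1).\tag{S.3}$$
Fix $\rho>0$ so small that $I+\rho P$ is positive definite and $\Omega_X$ has spectrum in $(1/\kappa,1)$. Tridiagonal chains play a similar role in lower bounds for first-order optimization (Nesterov, 2004).

Set $\Omega_1=\Omega_X+\mu A_F$. The alternative is $\Theta_X=\Theta(\Omega_X)$ and $\Theta_Y=\Theta(\Omega_1)$, so $\Delta=\mu A_F$. Under both $\Omega_X$ and $\Omega_1$, the chains are conditionally independent given the visible coordinates, with means $\rho x_ue_1$ and covariance $(I+\rho P)/c_0$.

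Thus condition 1 of Lemma S1 holds, and $M'=0$. Condition 2 holds with probability tending to one, because $m\asymp d$ and $\mathbb E\|M\|_{\rm Fr}^2=O(n)$. The lemma applies to every admissible sequence, so its conclusion is uniform over such visible data.

Let $\phi_{uv}$ be column $(u,v,L)$ of $\Omega_X$, which is also that column of $\Omega_1$. It is supported on $u$ and chain $(u,v)$. Its entry at $u$ is the nonzero constant
$$\varphi=-c_0\rho\,\{(I+\rho P)^{-1}\}_{1L}=\frac{c_0(-\rho)^L}{\det(I+\rho P)} .$$
Each null below keeps $\Theta_X$ and replaces $\Omega_1$ by a matrix $\Omega_0=\Omega_X+O(\mu)$. Choose $\mu_0$ so that all these matrices have spectra in a fixed compact subinterval of $(1/\kappa,1)$.

**Part (a).** Let
$$\Omega_0=\Omega_1-\mu\varphi^{-2}\sum_{(u,v)}\phi_{uv}\phi_{vu}^T. \tag{S.4}$$
The matrix $\Omega_0^{-1}-\Omega_1^{-1}=\Omega_1^{-1}(\Omega_1-\Omega_0)\Omega_0^{-1}$ has nonzero rows only at level $L$, since $\Omega_1^{-1}\phi_{uv}=e_{(u,v,L)}$. By symmetry, it is supported on pairs of indices of level $L$.

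Hence the visible data have the same law under both priors, and the conditional means agree. The conditional covariances differ only within level $L$. Lemma S1 approximates both conditional laws by the same law, so the mixtures are $o(1)$ apart.

We now identify the null graph. The sum in (S.4) cancels every edge of $F$. For an edge $\{u,v\}$ of $F$, the remaining edges follow the pattern
$$u\ \sim\ \text{nodes of chain }(v,u)\ \sim\ \text{nodes of chain }(u,v)\ \sim\ v. \tag{S.5}$$
So $G(\Delta)$ maps homomorphically to the graph obtained by replacing each edge of $F$ by a path of length three. If the shortest odd cycle of $F$ has length $\ell$, that graph has no odd closed walk shorter than $3\ell$. Therefore $G(\Delta)$ has no cycle of length $\ell$ and is $F$-free.

**Part (b).** The comparison of mixtures in part (a) holds for every $F$. We thin the graph (S.5) at random. Let $p=d^{-2/(r-1)-\epsilon/4}$, so that $1\le n\le d^{1-\epsilon/2}p^2$. Independently for each pair of distinct hidden nodes, multiply the entry of $\Delta$ by $1/p$ with probability $p$, and set it to zero otherwise. This changes $\Theta_Y=\Theta(\Omega_0)$ to $\Theta_Y+\Gamma$.

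The graph $F$ has a subgraph of minimum degree $r$. In (S.5), visible nodes are nonadjacent, and each hidden node has at most one visible neighbor. A copy of $F$ would thus give $j\in[f]$ hidden nodes spanning at least $j(r-1)/2$ retained edges. This has probability at most $C\sum_{j\le f}(dp^{(r-1)/2})^j=o(1)$.

It remains to show that thinning is undetectable. With probability tending to one, all entries of $\Delta$ between hidden nodes are at most $w=C(\log d)/d$ in absolute value before thinning. Condition on such vectors $a_\alpha$. The matrix $\Gamma$ has zero diagonal and independent centered entries above it, with $|\Gamma_{jk}|\le w/p$ and $\mathbb E\Gamma_{jk}^2\le w^2/p$. Consequently,
$$n\,\mathbb E\,{\rm tr}\,\Gamma^4\le n\Big(\frac{2d^3w^4}{p^2}+\frac{d^2w^4}{p^3}\Big)\to0,\qquad \frac{n^2w^2}{p^2}\,\mathbb E\|\Gamma\|_{\rm Fr}^2\le\frac{n^2d^2w^4}{p^3}\to0 .$$
For some $\eta\to0$, the event
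$$\mathcal E=\{n\,{\rm tr}\,\Gamma^4\le\eta,\ \ n^2w^2p^{-2}\|\Gamma\|_{\rm Fr}^2\le\eta\}$$
therefore has probability $1-o(1)$. On this event $\|\Gamma\|_2\to0$, so the eigenvalue condition is preserved.

Put $\Sigma=\Theta(\Omega_0)^{-1}$ and $U=\Sigma^{1/2}\Gamma\Sigma^{1/2}$, and let primes denote independent copies. Under the unthinned law, the product of the two likelihood ratios has mean
$$\Big\{\frac{\det(I+U)\det(I+U')}{\det(I+U+U')}\Big\}^{n/2}.$$
Expand the log determinants to third order, and use ${\rm tr}\,U^4\le\kappa^4\,{\rm tr}\,\Gamma^4$ for the remainder. On $\mathcal E\cap\mathcal E'$, the logarithm of this mean is
$$\frac n2\,{\rm tr}(UU'-U^2U'-UU'^2)+O(\eta)=\frac n2\{\langle B,\Gamma'\rangle+\langle B',\Gamma\rangle\}+O(\eta),$$
where $B=\Sigma^{1/2}(U/2-U^2)\Sigma^{1/2}$ satisfies $\|B\|_{\rm Fr}\le C\|\Gamma\|_{\rm Fr}$.

By the Cauchy–Schwarz inequality and then Hoeffding's lemma for $\Gamma'$, the mixture likelihood ratio restricted to $\mathcal E$ has second moment at most
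$$e^{O(\eta)}\,\mathbb E\big[1_{\mathcal E}\,e^{n\langle B,\Gamma'\rangle}\big]\le e^{O(\eta)}.$$
Its mean tends to one. So thinning changes the law of the data by $o(1)$ in total variation.

**Part (c).** Choose one orientation $(u,v)$ of each edge. In the quadratic form of $\Omega_1$, replace the mean $\rho x_ue_1$ of each chosen chain by $\rho x_ue_1+\gamma x_ve_L$, where $\gamma=\mu/\varphi$. Expanding (S.3) gives
$$\Omega_0=\Omega_1-\gamma\sum_{(u,v)\text{ chosen}}(e_v\phi_{uv}^T+\phi_{uv}e_v^T)+(\text{a diagonal matrix on }[f]).$$
Again every edge of $F$ cancels. Each remaining edge joins $v$ to a node of a chosen chain $(u,v)$. Thus $G(\Delta)$ is a star forest, and hence is $F$-free.

The law of the visible data and the conditional covariances are unchanged. The conditional mean gains a term $M'$ at level $L$, with $\mathbb E\|M'\|_{\rm Fr}^2=O(n\mu^2)=o(\sqrt m)$. By Markov's inequality, condition 3 holds with probability tending to one. Lemma S1 completes the proof. $\square$

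### S3. Proof of Proposition 4.2

For (a), take $\Theta_X=\Theta_Y=I$ as the null. Place $F$ uniformly on one of $\lfloor d/f\rfloor$ disjoint node sets. The $\chi^2$ divergence is at most $e^{Cn\mu^2}/\lfloor d/f\rfloor=o(1)$.

For (b), fix the alternative $A=A_F$. Orient each edge $e=(u,v)$, give it a block of $m\asymp d$ other nodes, and draw $a_e$ uniformly from $\{\pm m^{-1/2}\}^m$. Under the null, the nodes of $F$ keep their law under the alternative. Given their values, the blocks are independent, and block $e$ is $N(\sqrt{\mu/2}\,(x_u\pm x_v)a_e,I)$, with the plus sign for $X$ and the minus sign for $Y$.

Then $\Delta_{uv}=\mu-\mu/2-\mu/2=0$, and the only differential edges join $v$ to block $e$. This graph is a star forest, and all eigenvalues are $1+O(\sqrt\mu)$.

Let $y_e\in\mathbb R^{2n}$ collect the values of $\sqrt{\mu/2}\,(x_u\pm x_v)$. Given the data on $F$, one plus the $\chi^2$ divergence of the null mixture from the alternative equals
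$$\prod_e\cosh^m(\|y_e\|_2^2/m)\le\exp\Big\{\sum_e\frac{\|y_e\|_2^4}{2m}\Big\}.$$
This tends to one in probability, since $\|y_e\|_2^2=O_P(n\mu)$. $\square$

### S4. Proof of Theorem 4.3

If a matrix $B$ has at most $t$ nonzero entries in each row, the Cauchy–Schwarz inequality gives
$$\|B\|_2\le\sqrt t\,\|B\|_{\rm col}. \tag{S.6}$$
We need a version that tolerates a dense covariance matrix.

**Lemma S2.** Suppose that $B$ has at most $t$ nonzero entries in each row, and that $\Sigma$ is symmetric with spectrum in $[1/\kappa,\kappa]$. Then $\|B\|_2\le C(t,\kappa)\|B\Sigma\|_{\rm col}$.

*Proof.* Let $\lambda=\|B\|_{\rm col}>0$ and $\eta=1/(2\kappa^2\sqrt t)$. Let $N_0$ be the set of all rows. For as long as possible, choose a new column $u_j$ with $\|B_{N_{j-1},u_j}\|_2\ge\eta^{j-1}\lambda$, and let $N_j$ be the rows of $N_{j-1}$ on which this column is nonzero.

Rows in the nonempty set $N_j$ have at least $j$ nonzero entries, so the process stops at some $1\le j\le t$. Put $S=\{u_1,\dots,u_j\}$. By (S.6), $\|B_{N_j,S^c}\|_2\le\sqrt t\,\eta^j\lambda$.

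Choose $x$ supported on $S$ with $(\Sigma x)_S=e_{u_j}$. Then $\|x\|_1\le\kappa\sqrt t$ and $\|\Sigma x\|_2\le\kappa^2$. Hence
$$\kappa\sqrt t\,\|B\Sigma\|_{\rm col}\ge\|(B\Sigma x)_{N_j}\|_2\ge\eta^{j-1}\lambda-\kappa^2\sqrt t\,\eta^j\lambda\ge\eta^{t-1}\lambda/2 .$$
Another use of (S.6) finishes the proof. $\square$

**Lemma S3.** Let $G=G(\Delta)$ be $F$-free, let $D\in\mathcal D$, and put $R=R(D)$. In the four cases of Theorem 4.3,
$$\mu\le C\times\begin{cases}\|R\|_{\max}&\text{in (a)},\\ \|R\|_{\rm col}&\text{in (b) and (c)},\\ \|R\|_{\rm col}^{a/(1+a)}\|R\|_{\rm Fr}^{1/(1+a)}&\text{in (d)}.\end{cases}$$

*Proof.* Put $H=\Delta-D$, and fix a copy of $F$ in $G_{\mu/2}(D)$. Some edge of this copy is absent from $G$, so $\|H\|_{\max}\ge\mu/2$. By (2.1),
$$\|H\Sigma_Y\|_{\rm col}\le\kappa\|R\|_{\rm col},\qquad\|H\|_{\rm Fr}\le\kappa^2\|R\|_{\rm Fr}.$$

*Case (a).* Let $S$ be the set of nodes of degree at least $f$ in $G$, and let $J=S^c$. Disjoint stars with at most $f$ nodes in total can be grown greedily around distinct nodes of $S$. Hence $|S|<f$.

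Some edge of the copy with both ends in $J$ is absent from $G$. Otherwise, we could keep the components that avoid $S$ and regrow each other component around one of its nodes in $S$, which would embed $F$ in $G$. Thus $\|H_{JJ}\|_{\max}\ge\mu/2$.

Let $Q_X=[\,I,\ -\Sigma_{X,JS}\Sigma_{X,SS}^{-1}\,]$, and define $Q_Y$ likewise. Their rows have bounded $\ell_1$ norm. Moreover, $Q_XRQ_Y^T=K_XH_{JJ}K_Y$, where the Schur complements $K_X,K_Y$ have spectra in $[1/\kappa,\kappa]$. Each row of $H_{JJ}$ has at most $f+s$ nonzero entries, so
$$\|H_{JJ}\|_{\max}\le C\|R\|_{\max}+(\kappa^2-1)\|H_{JJ}\|_2\le C\|R\|_{\max}+(\kappa^2-1)(f+s)\|H_{JJ}\|_{\max}.$$
The last term can be absorbed when $(\kappa^2-1)(f+s)\le1/2$.

*Case (b).* Let $V_0=[d]$, and let $V_{i+1}$ be the nodes of $V_i$ with at least $f$ neighbors in $V_i$. If $V_f$ were nonempty, any rooted tree on $f$ nodes could be embedded greedily, with nodes of depth $j$ placed in $V_{f-j}$. The forest $F$ lies in such a tree, so $V_f=\emptyset$.

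Put $W_i=V_i\setminus V_{i+1}$ and $\lambda_i=\|H_{W_i\bullet}\|_2$ for $0\le i<f$. By symmetry, $\|H_{W_i,V_i^c}\|_2\le\sum_{j<i}\lambda_j$. Therefore
$$\|H_{W_iV_i}\Sigma_{Y,V_iV_i}\|_{\rm col}\le\kappa\|R\|_{\rm col}+\kappa\sum_{j<i}\lambda_j .$$
Each row of $H_{W_iV_i}$ has at most $f+s$ nonzero entries. Lemma S2 gives $\lambda_i\le C(\|R\|_{\rm col}+\sum_{j<i}\lambda_j)$. Induction over the $f$ layers yields $\|H\|_2\le C\|R\|_{\rm col}$.

*Case (c).* Let $F-w$ be a forest. Fix $u\in[d]$, and let $N$ be the support of $He_u$. We first show that
$$\|H_{N\bullet}\|_2\le C(f,s)\|H\|_{\rm col}. \tag{S.7}$$
Remove from $H_{N\bullet}$ column $u$, the diagonal entries, the entries in the support of $D$, and the at most $s+1$ rows that are not neighbors of $u$ in $G$. These form at most $2s+3$ pieces, each of spectral norm at most $\|H\|_{\rm col}$.

View the remaining support as a bipartite graph between rows and columns. Suppose that it had a subgraph of minimum degree at least $f$. We could then embed $F-w$ greedily on distinct nodes, sending the color class opposite to $w$ into the rows. Adding $u$ in the role of $w$ would embed $F$ in $G$.

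So we can repeatedly delete a row or column with fewer than $f$ remaining entries. This splits the remaining matrix into one with fewer than $f$ entries per row and one with fewer than $f$ per column. Now (S.6) and the symmetry of $H$ prove (S.7).

Restricting $He_u=H\Sigma_Ye_u-H(\Sigma_Y-I)e_u$ to $N$ gives
$$\|He_u\|_2\le\kappa\|R\|_{\rm col}+C(f,s)(\kappa-1)\|H\|_{\rm col}.$$
Maximize over $u$, and absorb the last term for $\kappa$ close to one.

*Case (d).* Let $v$ be a unit vector with $|v^THv|=\|H\|_2$, and let $0<\theta\le1$. Let $x$ minimize $\frac12x^T\Sigma_Yx-v^Tx+\theta\|x\|_1$, and put $y=v-\Sigma_Yx$. The optimality conditions give
$$\|y\|_\infty\le\theta,\qquad x^T\Sigma_Yx+\theta\|x\|_1=v^Tx .$$
Thus $\|x\|_2\le\kappa$, $\|x\|_1\le\kappa/\theta$ and $\|y\|_2\le1+\kappa^2$.

Form a random set $S$ by including each node $j$ independently with probability $y_j^2/\theta^2$. Then $\mathbb E|S|^2\le C\theta^{-4}$. The subgraph of $G$ induced by $S$ is $F$-free, so
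$$\theta^{-4}\sum_{\{j,k\}\in G}y_j^2y_k^2\le\mathbb E\,{\rm ex}(|S|,F)\le C(\mathbb E|S|^2)^{1-a/2}\le C\theta^{2a-4}.$$
The diagonal and the support of $D$ add at most $C\theta^2$ to $\sum y_j^2y_k^2$. By the Cauchy–Schwarz inequality, $|y^THy|\le C\theta^a\|H\|_{\rm Fr}$. Since $v^THv=y^THy+(v+y)^TH\Sigma_Yx$, we get
$$\|H\|_2\le C\big(\theta^a\|R\|_{\rm Fr}+\theta^{-1}\|R\|_{\rm col}\big).$$
Take $\theta=(\|R\|_{\rm col}/\|R\|_{\rm Fr})^{1/(1+a)}$. $\square$

*Proof of Theorem 4.3.* Fix $D\in\mathcal D$, so that $\|D\|_{\rm Fr}^2\le s\kappa^2$. For a matrix $B$ and independent observations $X,Y$, the variable
$$X^TBX-Y^TBY-(X^TDY)(X^TBY)$$
has mean $\langle B,R(D)\rangle$. Its variance is at most $C\|B\|_{\rm Fr}^2$, because ${\rm Var}(X^TBX)\le2\kappa^2\|B\|_{\rm Fr}^2$ and $\mathbb E(X^TBY)^4\le9\kappa^4\|B\|_{\rm Fr}^4$.

Averaging this variable over a pairing of the batch, and then over all pairings, gives $\langle B,\widehat R^{\,l}(D)\rangle$. So the vectorized matrix $\widehat R^{\,l}(D)$ is unbiased, with covariance at most $(C/b)I$.

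Write $q_{\mathcal A}=\sum_{(j,k)\in\mathcal A}R_{jk}(D)^2$. Each sum in Step 3 has mean $q_{\mathcal A}$ and variance at most $C(q_{\mathcal A}/b+|\mathcal A|/b^2)$. By Chebyshev's inequality, followed by Hoeffding's inequality for the median,
$$|T_{\mathcal A}(D)-q_{\mathcal A}|\le q_{\mathcal A}/2+C|\mathcal A|^{1/2}/b \tag{S.8}$$
with probability at least $1-e^{-g/8}$. Since $n\le d$, we have $|\mathcal D||\mathfrak A|\le d^{\,C}$. For large $C_1$, (S.8) thus holds for all $D$ and $\mathcal A$ with probability at least $1-1/d$. We work on this event, noting that $b\asymp n/\log d$.

Under $\mathcal H_1(\mu)$, round $\Delta$ toward zero to the grid. As $n^{-1/2}\le\mu/2$, this gives $D\in\mathcal D$ with $\|R(D)\|_{\rm Fr}^2\le\kappa^4s/n$. The test rejects if $C_2$ is large enough.

Under $\mathcal H_0$, a rejection would give $D\in\mathcal D$ with
$$\|R\|_{\max}^2\le\frac{C\log d}n,\qquad\|R\|_{\rm col}^2\le\frac{C\sqrt d\log d}n,\qquad\|R\|_{\rm Fr}^2\le\frac{Cd\log d}n .$$
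Lemma S3 would then imply $\mu^2\le C'd^{\,\nu}(\log d)/n$. This contradicts the sample size condition when its constant exceeds $C'$. $\square$

### S5. Proof of Corollary 4.4

With $n=Cd/\mu^2$, both inverse sample covariance matrices have spectral error at most $\mu/5$ with probability tending to one. Thresholding their difference at $\mu/2$ shows that $\beta(F)\le1$. Theorem 4.1(a) gives equality when $F$ is not bipartite.

Alon et al. (2003) proved that every fixed bipartite graph of degeneracy $r$ satisfies ${\rm ex}(m,F)=O(m^{2-1/(4r)})$. Theorem 4.3(d) then gives $1-\beta(F)\ge1/(8r+2)\ge1/(10r)$. For $r\ge6$, Theorem 4.1(b) gives $1-\beta(F)\le4/(r-1)\le5/r$. For $r\le5$, the bound $5/r$ is trivial. The remaining statements follow from Theorem 4.1(c) and Theorem 4.3(a)–(c). $\square$
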